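# On the Variation of Nash Equilibria in Smoothed Time-Varying Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning in time-varying games are usually stated in terms of the distance traveled by the equilibria. That distance can grow linearly with time even when the payoffs barely move. We show that in two-player games a single small Gaussian perturbation removes this phenomenon, without any zero-sum or monotonicity assumption. For every sequence of $T$ bimatrix games with $d$ actions in total and payoff variation $\mathcal P$, noise of magnitude $\sigma$ yields a sequence of *exact* Nash equilibria with expected variation $\mathrm{poly}(d,1/\sigma,\log T)\cdot(1+\mathcal P)$. These equilibria can be selected online, and the same bound holds for the number of rounds in which their support changes. The proof rests on a quantitative counterpart of Harsanyi's regularity theorem: a smoothed bimatrix game may have exponentially fragile equilibria, but with high probability it also has one that survives every perturbation of some inverse-polynomial size.

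## 1 Introduction

A growing literature asks how well learning dynamics follow a game that changes over time [DMSV23; ZZLZ22; YZZ23; HSG24]. The answers typically depend on how much the equilibria move. In particular, Anagnostides, Panageas, Farina and Sandholm [APFS23] bound the equilibrium gap of optimistic gradient descent (OGD) using $\mathcal V_{\rm NE}$, the length of the shortest path that visits a Nash equilibrium of every game in the sequence. In general-sum games they use $\mathcal V_{\rm CE}$, its analogue for correlated equilibria.

They also show that small payoff variation does not imply small $\mathcal V_{\rm NE}$. Alternating between two arbitrarily close games can give $\mathcal V_{\rm NE}\ge T/2$ [APFS23, Proposition 3.2]. Their remedy is to measure the variation of approximate equilibria, which is enough for bounding equilibrium gaps. But an approximate equilibrium can be far from every exact one. In sensitivity analysis, one of their motivating applications, it matters whether the predicted strategies and the actions they use persist when the model is revised.

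Their example is degenerate, which suggests turning to smoothed analysis [ST04]. In general-sum games it is not clear that noise should help. A game can have exponentially many equilibria, and some of them remain exponentially fragile after smoothing (Proposition 3.1). On the other hand, the definition of $\mathcal V_{\rm NE}$ lets us choose among them. This leads to our question:

*After one small random perturbation, is the variation of the best sequence of exact Nash equilibria controlled by the variation of the payoffs, up to polynomial factors?*

### 1.1 Our results

We answer this question affirmatively for all two-player games. Below, $d$ is the total number of actions, $\sigma$ is the standard deviation of the noise, and $\mathcal P^{(T)}$ is the first-order variation of the payoffs.

**General-sum games.** Our main result (Theorem 3.7) is that
$$\mathbb E\big[\mathcal V^{(T)}_{\rm NE}\big]=O\!\left(\frac{d^{12}}{\sigma^2}\,\big(1+\mathcal P^{(T)}\big)\ln^5\frac{2dT}{\sigma}\right).$$
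An online selection rule attains this bound, which also covers its number of support changes. The linear dependence on $\mathcal P^{(T)}$ is optimal. The bound stays polynomial even if a segment between two games is sampled at $2^d$ points. To our knowledge, no such bound with subexponential dependence on $d$ was known for general-sum games.

**An equilibrium of low sensitivity.** The core of the argument is a statement about a single game. We assign each equilibrium a *volume*, which is a product of determinants. We prove that the equilibrium of largest volume has sensitivity at least $1/\epsilon$ with probability only $\tilde O(d^{11}\epsilon/\sigma^2)$ (Theorem 3.3). As a consequence, with high probability, $O(\log(d/\sigma))$ bits of each payoff identify the support of an exact equilibrium (Corollary 3.8).

The proof avoids a union bound over the sensitivities of exponentially many supports. We construct $O(d^4)$ pairs of commuting transformations of the payoff matrix. For every fragile equilibrium, one of these pairs increases its volume rapidly. Since the logarithm of the largest volume has polynomial range, such rapid growth can be available only on a small set of games.

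**Zero-sum games and learning dynamics.** Our main theorem perturbs the two players independently. For noise that keeps the game zero-sum, a short separate argument gives $\mathbb E[\mathcal V^{(T)}_{\rm NE}]\le d^{5/2}\mathcal P^{(T)}/\sigma$ (Proposition 3.9). Together, these results let payoff variation replace $\mathcal V_{\rm NE}$ and $\mathcal V_{\rm CE}$ in the bounds of [APFS23] for smoothed two-player games.

### 1.2 Further related work

Generic games have only essential and regular equilibria [WJ62; Har73]. These theorems are qualitative, and quantifying them support by support costs a factor exponential in $d$. Indeed, a random game has exponentially many equilibria in expectation [MB05]. Fully random games typically have equilibria of small support [BVV07], but smoothed games need not. Balcan and Braverman [BB17] take stability of the whole equilibrium set as an assumption. We prove stability of one equilibrium.

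The closest earlier work is by Anagnostides and Sandholm [AS24]. Building on [ST03], they prove that smoothed *zero-sum* games are polynomially well conditioned. Their argument partitions the probability space according to the support of the unique equilibrium, which is not possible when many equilibria coexist. Computing an equilibrium of a smoothed general-sum game remains PPAD-hard under randomized reductions [CDT09; BBHR20]. Accordingly, we do not claim that our selection rule is efficient.

Two of our ideas have well-known antecedents. The principle that the winner among exponentially many candidates is stable under noise comes from the isolation lemma [MVV87] and from Beier and Vöcking [BV06]; see also [Fri26]. Their candidates are fixed vectors, whereas ours solve linear systems that depend on the noise and may be nearly singular. Maximizing a determinant to obtain good conditioning is the maximal-volume principle of numerical linear algebra [GT01]. Its usual proof exchanges one row or column for another, which would destroy the equilibrium conditions. We change the game instead.

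## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta^n$ for the probability simplex, $\mathbf 1$ for an all-ones vector, and $e_i$ for a standard basis vector. A game $\Gamma=(A,B)$ consists of two $m\times n$ matrices, and $d=m+n$. The players choose $x\in\Delta^m$ and $y\in\Delta^n$ to maximize $x^\top Ay$ and $x^\top By$, respectively. We put $z=(x,y)$. The norm $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix or a pair of matrices. The notation $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

**Smoothed time-varying games.** Fix $\sigma\in(0,1]$ and games $(\bar A^{(t)},\bar B^{(t)})_{t\in[T]}$ with entries in $[-1,1]$. The *smoothed sequence* is
$$\Gamma^{(t)}=\big(\bar A^{(t)}+\sigma G,\ \bar B^{(t)}+\sigma H\big),$$
where all entries of $G$ and $H$ are independent standard Gaussians. For $T=1$ we speak of a *smoothed game*. The noise is drawn once, so it does not affect the payoff variation
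$$\mathcal P^{(T)}=\sum_{t=1}^{T-1}\delta_t,\qquad \delta_t=\|\Gamma^{(t+1)}-\Gamma^{(t)}\|_{\max}.$$
Following [ZZLZ22; APFS23], $\mathcal V_{\rm NE}^{(T)}$ is the infimum of $\sum_{t<T}\|z^{(t+1)}-z^{(t)}\|_2$ over all choices of a Nash equilibrium $z^{(t)}$ of each $\Gamma^{(t)}$. The measure $\mathcal V^{(T)}_{\rm CE}$ is defined in the same way with correlated equilibria.

**Supports and sensitivity.** A *support* is a pair $S=(I,J)$ with $I\subseteq[m]$, $J\subseteq[n]$ and $|I|=|J|\ge1$. A *label* is a column or a row, so there are $d$ labels. The *basic* labels of $S$ are the columns in $J$ and the rows outside $I$. There are $m$ of them.

For $h\in\mathbb R^m$, consider the system
$$Ay+s-v\mathbf 1=h,\qquad \mathbf 1^\top y=1,\qquad y_j=0\ \ (j\notin J),\qquad s_i=0\ \ (i\in I).\tag{1}$$
Its unknowns are $v$ and the basic coordinates of $(y,s)\in\mathbb R^d$. Let $M_S(A)$ be its $(m+1)\times(m+1)$ coefficient matrix, and let $D_S(A)=|\det M_S(A)|$. If $D_S(A)>0$, the solution has the form
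$$(y,s)=p+\sum_{i=1}^m h_i\,\xi^i .$$
The vector $p$ lists the column player's probabilities and the amounts by which the unused rows fall short of the value. The vector $\xi^i$ describes how these respond when row $i$ is penalized.

**Definition 2.1.** The support $S$ is *feasible* for $A$ if $D_S(A)>0$ and $p_k>0$ for every basic label $k$. Its *sensitivity* is then
$$\Lambda_S(A)=\max_{i\in[m]}\ \max_{k\text{ basic}}\ \frac{|\xi^i_k|}{p_k}.$$
We call $S=(I,J)$ an *equilibrium support* of $\Gamma$ if $(I,J)$ is feasible for $A$ and $(J,I)$ is feasible for $B^\top$. In that case $\Lambda_S(\Gamma)$ is the larger of the two sensitivities. We let $\Lambda(\Gamma)$ be the minimum of $\Lambda_S(\Gamma)$ over all equilibrium supports.

An equilibrium support determines an exact Nash equilibrium, through (1) with $h=0$ and the corresponding system for $B^\top$. A smoothed game has an equilibrium support almost surely (Lemma A.1).

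## 3 Variation in smoothed time-varying games

Section 3.1 shows that a smoothed game has an equilibrium of low sensitivity. Section 3.2 turns this into a bound on the variation, and Section 3.3 treats zero-sum games and learning dynamics. All omitted proofs are in Appendix A.

### 3.1 An equilibrium of low sensitivity

We begin by noting that smoothing does not make *all* equilibria stable.

**Proposition 3.1.** *There is an absolute constant $c>0$ with the following property. For all large even $n$ and all $\sigma\le n^{-3}$, some smoothed $(n+1)\times n$ game has, with probability at least $c$, an equilibrium support of sensitivity at least $2^{cn}$.*

So an equilibrium has to be selected. We use the following criterion.

**Definition 3.2.** The *volume* of a support $S$ that is feasible for $A$ is
$$\mathrm{vol}_S(A)=\prod_{k\text{ basic}}\big(D_S(A)\,p_k\big).$$
An infeasible support has volume zero. For a game, we set $\mathrm{vol}_{(I,J)}(\Gamma)=\mathrm{vol}_{(I,J)}(A)\cdot\mathrm{vol}_{(J,I)}(B^\top)$.

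**Theorem 3.3.** *Let $\Gamma$ be a smoothed game and $\epsilon\in(0,1]$. The probability that some support of maximum volume has $\Lambda_S(\Gamma)\ge1/\epsilon$ is*
$$O\!\left(\frac{d^{11}}{\sigma^2}\,\epsilon\,\ln^4\frac{2d}{\sigma\epsilon}\right).$$
*In particular, the same bound holds for $\mathbb P[\Lambda(\Gamma)\ge1/\epsilon]$.*

The proof keeps $B$ fixed and applies two transformations to $A$. Each is specified by a few labels, without reference to a support.

**Inflation.** Fix labels $k$ and $l$, possibly equal. Write $\zeta=e_k+e_l=(\zeta_y,\zeta_s)\in\mathbb R^n\times\mathbb R^m$ and $\nu=\mathbf 1^\top\zeta_y\in\{0,1,2\}$. For $u\in\mathbb R$, define
$$\Psi_u(A)=A-\beta(u)\,c(A)\mathbf 1^\top,\qquad c(A)=A\zeta_y+\zeta_s,\qquad \beta(u)=\int_0^ue^{-\nu w}\,dw .$$
This transformation pushes small values of $p_k$ and $p_l$ away from zero.

**Lemma 3.4.** *Let $S$ be feasible for $A$, let $k,l$ be basic, and put $\mu=\min\{p_k,p_l\}$. For $0\le u\le1/(20d)$,*
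$$\mathrm{vol}_S(\Psi_uA)\ge0.9\,(1+u/\mu)\,\mathrm{vol}_S(A).$$

**Shear.** Fix four distinct labels $(i,i',k,l)$, of which $i$ and $i'$ are rows. For $j\in\{k,l\}$, put $\phi_j(A)=e_j\in\mathbb R^n$ if $j$ is a column, and $\phi_j(A)=A^\top(e_{i'}-e_j)$ if $j$ is a row. For $r\in\mathbb R$, define
$$\Sigma_r(A)=A+r\,e_i\,\phi(A)^\top,\qquad \phi(A)=\phi_k(A)-\phi_l(A).$$
In the situation of the next lemma, this adds $r(p_k-p_l)$ to the payoff of row $i$.

**Lemma 3.5.** *Let $S=(I,J)$ be feasible for $A$, and let $i,i'\in I$ be distinct. Let $k\ne l$ be basic labels that respectively maximize and minimize $\xi^i_j/p_j$ over the basic labels $j$. Put*
$$\lambda=\frac{\xi^i_k}{p_k}-\frac{\xi^i_l}{p_l},\qquad \mu=\min\{p_k,p_l\}.$$
*If $|r|\,\lambda\mu\ge3$, then $\mathrm{vol}_S(\Sigma_rA)\ge2\,\mathrm{vol}_S(A)$.*

Two features of this construction drive the proof: Lemma 3.5 holds for *both* signs of $r$, and the two transformations *commute*. Thus each matrix lies on a surface with coordinates $(r,u)$. On a small patch of that surface, consider the matrices whose maximum volume lies in a given narrow range and is attained with given approximate values of $\lambda$ and $\mu$. Lemma 3.5 confines them to a strip of width $O(1/(\lambda\mu))$ in $r$. For each $r$, Lemma 3.4 confines them to an interval of length $O(\mu)$ in $u$. Their area is therefore $O(1/\lambda)$, whatever the value of $\mu$. This cancellation is what makes Theorem 3.3 nearly linear in $\epsilon$.

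### 3.2 General-sum games

Low sensitivity implies that a support persists. The following lemma is deterministic.

**Lemma 3.6.** *Let $S$ be an equilibrium support of $\Gamma$ with $\Lambda_S(\Gamma)\le\Lambda$. Then $S$ is an equilibrium support, with sensitivity at most $4\Lambda$, of every game $\Gamma'$ such that $2d\Lambda\|\Gamma'-\Gamma\|_{\max}\le1$. For two such games $\Gamma'$ and $\Gamma''$, the corresponding equilibria satisfy*
$$\|z'-z''\|_1\le4d\Lambda\,\|\Gamma'-\Gamma''\|_{\max}.$$

This suggests a *lazy rule* that works in epochs. Write $\mathcal P_{[a,b]}=\sum_{t=a}^{b-1}\delta_t$. When an epoch starts at time $a$, select a least sensitive equilibrium support of $\Gamma^{(a)}$. In each round of the epoch, output the equilibrium of the current game with that support. Start a new epoch at the first time $b$ for which $2d\,\Lambda(\Gamma^{(a)})\,\mathcal P_{[a,b]}>1$. The rule uses no future games, and it needs neither $\sigma$ nor $T$.

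**Theorem 3.7.** *On every smoothed sequence, the lazy rule almost surely outputs an exact Nash equilibrium in each round. Its expected number of support changes and its expected path length are both*
$$O\!\left(\frac{d^{12}}{\sigma^2}\,\big(1+\mathcal P^{(T)}\big)\ln^5\frac{2dT}{\sigma}\right).$$
*The same bound holds for $\mathbb E[\mathcal V^{(T)}_{\rm NE}]$ and $\mathbb E[\mathcal V^{(T)}_{\rm CE}]$.*

Linear dependence on $\mathcal P^{(T)}$ is necessary. Take $m=2$ and $n=1$, let $\bar B^{(t)}=-\bar A^{(t)}$, and let $\bar A^{(t)}$ alternate between $(0,0)^\top$ and $(\sigma,0)^\top$. With probability $\mathbb P[0<G_2-G_1<1]>1/4$, the optimal row alternates as well. Hence $\mathbb E[\mathcal V_{\rm NE}^{(T)}]\ge\mathcal P^{(T)}/(3\sigma)$.

The same ingredients show that inexact payoffs suffice to locate an exact equilibrium.

**Corollary 3.8.** *For every $\alpha\in(0,1)$ there is $K=\tilde O(d^{11}/(\sigma^2\alpha))$ such that a smoothed game $\Gamma$ has the following property with probability at least $1-\alpha$. Let $\hat\Gamma$ be any game with $\|\hat\Gamma-\Gamma\|_{\max}\le\eta\le1/(8dK)$. Then a least sensitive equilibrium support of $\hat\Gamma$ exists and is also an equilibrium support of $\Gamma$. The two equilibria are within $\ell_1$-distance $16dK\eta$.*

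For example, $\hat\Gamma$ may be a rounded version of $\Gamma$, an estimate from polynomially many payoff samples, or the game of the previous round.

### 3.3 Zero-sum games and learning dynamics

Independent noise destroys the zero-sum property, so we also consider the model of [AS24], which preserves it. This case is simpler because the equilibrium depends monotonically on payoff bonuses attached to individual actions. We can then use classical integrability properties of the derivatives of monotone maps [AA99].

**Proposition 3.9.** *Suppose that $A^{(t)}=\bar A^{(t)}+\sigma G$ and $B^{(t)}=-A^{(t)}$ for all $t$. Then $\mathbb E[\mathcal V_{\rm NE}^{(T)}]\le d^{5/2}\,\mathcal P^{(T)}/\sigma$.*

Let $L=\max_t\|A^{(t)}\|_2$ and $\mathcal V_A^{(T)}=\sum_{t<T}\|A^{(t+1)}-A^{(t)}\|_2^2$. By the detailed version of [APFS23, Theorem 3.3], in zero-sum matrix games the squared equilibrium gaps of OGD with learning rate $1/(4L)$ sum to $O\big(L^2(1+\mathcal V^{(T)}_{\rm NE})+\mathcal V_A^{(T)}\big)$. In our setting, $\mathcal V_A^{(T)}\le d^2\mathcal P^{(T)}$ and $\mathbb E[L^2]=O(d^2)$. Markov's inequality therefore gives the following.

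**Corollary 3.10.** *In the setting of Proposition 3.9, with probability at least $1-\alpha$, the squared equilibrium gaps of OGD with learning rate $1/(4L)$ sum to $O\big(d^{9/2}(1+\mathcal P^{(T)})/(\sigma\alpha^2)\big)$.*

Similarly, Theorem 3.7 controls the term $\mathcal V^{(T)}_{\rm CE}$ in the guarantee for mediated dynamics [APFS23, Theorem 3.9] when there are two players.

## 4 Conclusions and future work

We showed that smoothed two-player games admit exact equilibria whose variation is linear in the payoff variation, up to polynomial and logarithmic factors. We did not optimize the exponent of $d$, and the right dependence on $\sigma$ lies between $\sigma^{-1}$ and $\sigma^{-2}$. It also remains open whether the logarithms in $T$ can be removed. Finally, our proof uses the fact that each player's indifference conditions form a separate linear system. Whether smoothed games with three or more players have an equilibrium of polynomial sensitivity is a natural next question.

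## A Omitted proofs

For a vector indexed by labels, the subscript $y$ denotes its restriction to the columns.

### A.1 Proofs from Section 3.1

#### A.1.1 The range of the maximum volume

Fix $\epsilon\in(0,1]$ and put
$$\ell=\ln\frac{2d}{\sigma\epsilon},\qquad R=2\sqrt\ell,\qquad \tau=\frac{\sigma\epsilon}{2^dd^2},\qquad W(\Gamma)=\max_S\mathrm{vol}_S(\Gamma).$$

**Lemma A.1.** *A smoothed game has an equilibrium support almost surely. With probability at least $1-2\epsilon$,*
$$\|G\|_{\max},\ \|H\|_{\max}\le R\qquad\text{and}\qquad\tau^{d^2}\le W(\Gamma)\le(2dR)^{d^2}.\tag{2}$$

*Proof.* By Cramer's rule, for each basic label $k$ the number $\det M_S(A)\cdot p_k$ is, up to sign, an $m\times m$ minor of $M_S(A)$. These minors and $\det M_S(A)$ are polynomials in the entries of $A$. They have integer coefficients and degree at most $d$, and they are affine in each entry. None is identically zero, because $S$ is feasible when $A_{IJ}$ is a permutation matrix and all other entries vanish. So they are all nonzero almost surely, and likewise for $B^\top$.

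Almost every bimatrix game is nondegenerate, and the two strategies in an equilibrium of a nondegenerate game have supports of equal size [vS02]. Such an equilibrium solves (1) with $h=0$ and $p\ge0$. By the previous paragraph, its basic coordinates are positive, and the same holds for $B^\top$. This proves the first claim.

Next, let $f$ be a nonzero integer polynomial of degree $q$ that is affine in each entry. We claim that
$$\mathbb P\big[|f|<\tau^q\big]\le q\tau/\sigma.$$
This is clear for $q=0$. Otherwise write $f=af_1+f_0$, where $a$ is an entry occurring in a monomial of top degree and $f_0,f_1$ do not involve $a$. By induction, $|f_1|\ge\tau^{q-1}$ except with probability $(q-1)\tau/\sigma$. In that case, $|f|<\tau^q$ confines $a$ to an interval of length at most $2\tau$, which has conditional probability at most $\tau/\sigma$. This proves the claim.

There are at most $2^d$ supports, and each volume $\mathrm{vol}_S(\Gamma)$ has $d$ factors. Hence all the minors above have absolute value at least $\tau^d$, except with probability $2^dd^2\tau/\sigma=\epsilon$. The bound on $G$ and $H$ fails with probability at most $4mn\,e^{-R^2/2}\le\epsilon$. When it holds, all payoffs have absolute value at most $2R$, so each minor is at most $(2dR)^d$ in absolute value. ∎

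#### A.1.2 Inflation and shear

*Proof of Lemma 3.4.* Passing from $A$ to $\Psi_uA$ subtracts multiples of the normalization row of $M_S(A)$ from its other rows. So $D_S$ is unchanged. Let $p=(y,s)$ and $v$ solve (1) with $h=0$, and set
$$p'=(y',s')=e^{-\nu u}p+\beta(u)\zeta .$$
This vector is positive on the basic labels and zero elsewhere. Since $e^{-\nu u}+\nu\beta(u)=1$, we have $\mathbf 1^\top y'=1$. Moreover,
$$(\Psi_uA)y'+s'=e^{-\nu u}(Ay+s)+\beta(u)c(A)-\beta(u)c(A)=e^{-\nu u}v\mathbf 1 .$$
Thus $p'$ is the solution for $\Psi_uA$. Since $e^{\nu u}\beta(u)\ge u$, the volume is multiplied by at least $e^{-\nu um}(1+u/\mu)$. Finally, $e^{-\nu um}\ge e^{-0.1}\ge0.9$. ∎

*Proof of Lemma 3.5.* Write $\xi=\xi^i$, $\phi=\phi(A)$, $a=\xi_k/p_k$ and $b=-\xi_l/p_l$, so that $\lambda=a+b$. Since $\mathbf 1^\top\xi_y=0$, both $a$ and $b$ are nonnegative. The choice of $k$ and $l$ gives, coordinatewise,
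$$ap-\xi\ge0\qquad\text{and}\qquad bp+\xi\ge0.\tag{3}$$

Suppose that $(y,s,v)$ solves (1) with $h$ a multiple of $e_i$. Then $(Ay)_{i'}=v$, and $(Ay)_j+s_j=v$ for each basic row $j$. So for $j\in\{k,l\}$, the number $\phi_j(A)^\top y$ is the $j$-th coordinate of $(y,s)$, whether $j$ is a row or a column. Consequently,
$$\phi^\top p_y=p_k-p_l,\qquad X:=\phi^\top\xi_y=\xi_k-\xi_l=ap_k+bp_l\ge\lambda\mu .$$

The shear is a rank-one update of $M_S(A)$. The matrix determinant lemma gives
$$D_S(\Sigma_rA)=|1+rX|\,D_S(A),$$
which is positive because $|r|X\ge3$. The solution $p'$ for $\Sigma_rA$ solves (1) for $A$ with $h=-r(\phi^\top p'_y)e_i$. Hence $p'=p+\theta\xi$, where $\theta=-r(p_k-p_l+\theta X)$. Solving for $\theta$ yields
$$(1+rX)\,p'=p+rq,\qquad q:=Xp+(p_l-p_k)\xi=p_k(ap-\xi)+p_l(bp+\xi).$$
By (3), $q\ge\mu(a+b)p=\lambda\mu\,p$.

If $r>0$, then $1+rX>0$ and $p+rq\ge4p$. If $r<0$, then $1+rX<0$ and $p+rq\le-2p$. In both cases $|1+rX|\,p'\ge2p$. So $S$ remains feasible, and every factor of its volume at least doubles. ∎

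A *type* is either a quadruple $(i,i',k,l)$ as in the definition of the shear, or a single label $k$. In the second case we set $l=k$ and $\phi=0$, so that $\Sigma_r$ is the identity. There are at most $d^4$ types. For each type, define $\Phi_{r,u}=\Psi_u\circ\Sigma_r$.

**Lemma A.2.** *For every type, $\Phi_{r,u}\circ\Phi_{r',u'}=\Phi_{r+r',u+u'}$. Each $\Phi_{r,u}$ is an affine map of $\mathbb R^{m\times n}$ with Jacobian determinant $e^{-\nu um}$.*

*Proof.* We have $c(\Psi_uA)=e^{-\nu u}c(A)$ and $\beta(u)+e^{-\nu u}\beta(u')=\beta(u+u')$. Therefore $\Psi_{u'}\Psi_u=\Psi_{u+u'}$. The linear part of $\Psi_u$ is $A\mapsto A(\mathrm{Id}-\beta(u)\zeta_y\mathbf 1^\top)$, whose determinant is $(1-\nu\beta(u))^m=e^{-\nu um}$. This settles the single-label types.

For a quadruple, write $\phi(A)=f+A^\top g$ with constant vectors $f$ and $g$. Since $g_i=0$, we have $\phi(\Sigma_rA)=\phi(A)$, and so $\Sigma_{r'}\Sigma_r=\Sigma_{r+r'}$. For the same reason, the linear part $A\mapsto(\mathrm{Id}+re_ig^\top)A$ has determinant one.

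It remains to show that the two maps commute. Let $\chi_j$ be $1$ if $j$ is a column and $0$ otherwise. The definitions give $f^\top\zeta_y=\chi_k-\chi_l=g^\top\zeta_s$. Hence
$$\phi(A)^\top\zeta_y=g^\top c(A)=:\omega .$$
It follows that $c(\Sigma_rA)=c(A)+r\omega e_i$ and $\phi(\Psi_uA)=\phi(A)-\beta(u)\omega\mathbf 1$. Thus both $\Psi_u\Sigma_rA$ and $\Sigma_r\Psi_uA$ equal
$$A+re_i\phi(A)^\top-\beta(u)c(A)\mathbf 1^\top-r\beta(u)\,\omega\,e_i\mathbf 1^\top.\qquad∎$$

#### A.1.3 Proof of Theorem 3.3

We first convert area bounds into probability bounds. Put
$$\gamma=\frac{\sigma}{20d^2R^2},\qquad \mathcal B=\{A:\|A-\bar A\|_{\max}\le\sigma R\}.$$

**Lemma A.3.** *For every type and every Borel set $E\subseteq\mathcal B$,*
$$\mathbb P[\bar A+\sigma G\in E]\le\frac3{\gamma^2}\,\sup_{A}\ \mathrm{area}\big\{(r,u)\in[-\gamma,0]^2:\Phi_{r,u}A\in E\big\}.$$

*Proof.* Let $A\in\mathcal B$ and $r,u\in[0,\gamma]$. Then $\|A\|_{\max}\le2R$, so $\|\phi(A)\|_\infty\le5R$. In turn, $\|\Sigma_rA\|_{\max}\le3R$ and $\|c(\Sigma_rA)\|_\infty\le6R$. Therefore
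$$\|\Phi_{r,u}A-A\|_{\max}\le11R\gamma\le\frac{\sigma}{d^2R}.$$
Between $A$ and $\Phi_{r,u}A$, the logarithm of the Gaussian density thus decreases by at most $mn\big(d^{-2}+\tfrac12d^{-4}R^{-2}\big)<\ln2$. The Jacobian determinant is at least $0.9$. A change of variables gives
$$\mathbb P\big[\Phi_{-r,-u}(\bar A+\sigma G)\in E\big]=\mathbb P\big[\bar A+\sigma G\in\Phi_{r,u}E\big]\ge\tfrac13\,\mathbb P[\bar A+\sigma G\in E].$$
Integrating over $(r,u)\in[0,\gamma]^2$ and applying Fubini's theorem proves the lemma. ∎

*Proof of Theorem 3.3.* By Lemma A.1 and the symmetry between the players, it suffices to bound the probability that (2) holds and some maximizer $S=(I,J)$ has $\Lambda_S(A)\ge1/\epsilon$. Condition on $B$ and regard $W$ as a function of $A$. The factor $\mathrm{vol}_{(J,I)}(B^\top)$ is now a constant for each support.

Cover the range of $W$ in (2) by $O(d^3\ell)$ *levels* of the form $[w,1.5w)$. We will cover the bad event by sets $E\subseteq\mathcal B$, each associated with one level and one type. These sets are semialgebraic, and hence Borel.

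*Case 1: some basic coordinate is at most $\epsilon$.* Fix a level and a label $k$. Let $E$ consist of the matrices in $\mathcal B$ for which $W$ lies in that level and some maximizer has $k$ basic with $p_k\le\epsilon$. Use the type $k$.

If $A_1\in E$ and $\epsilon\le u\le\gamma$, then Lemma 3.4 gives $W(\Psi_uA_1)\ge1.8\,W(A_1)$, so $\Psi_uA_1\notin E$. The set in Lemma A.3 therefore has area at most $\gamma\epsilon\le\epsilon$.

*Case 2: all basic coordinates exceed $\epsilon$.* There are a row $i$ and a basic label $j$ with $|\xi^i_j|\ge p_j/\epsilon>1$. If $i\notin I$, then $\xi^i$ is a standard basis vector. If $I=\{i\}$, then every entry of $\xi^i$ is $0$ or $-1$. So we must have $i\in I$, and there is another row $i'\in I$.

Choose $k$ and $l$ to maximize and minimize $\xi^i_j/p_j$. The maximum is nonnegative and the minimum is nonpositive, so their difference $\lambda$ is at least $1/\epsilon$. In particular, $k\neq l$. Also $\epsilon<\mu\le4R$. Hence $\mu\in(\rho,2\rho]$ for one of $O(\ell)$ values $\rho\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$.

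Fix a level, a type $(i,i',k,l)$ and a value $\rho$. Let $E$ consist of the matrices in $\mathcal B$ for which $W$ lies in that level and some maximizer satisfies the hypotheses of Lemma 3.5 on $(i,i',k,l)$, with $\lambda\ge1/\epsilon$ and $\mu\in(\rho,2\rho]$.

Take any matrix $A$ and two points $(r,u),(r',u')\in[-\gamma,0]^2$ with $u\le u'$. Suppose that $A_1=\Phi_{r,u}A$ and $A_2=\Phi_{r',u'}A$ both lie in $E$. By Lemma A.2,
$$A_2=\Psi_{u'-u}\,\Sigma_{r'-r}\,A_1 .$$
We follow the maximizer that witnesses $A_1\in E$.

- If $|r'-r|\ge3\epsilon/\rho$, then Lemma 3.5 followed by Lemma 3.4 gives $W(A_2)\ge1.8\,W(A_1)$.
- If $r'=r$ and $u'-u\ge2\rho$, then Lemma 3.4 alone gives the same inequality.

Both are impossible, since $A_1$ and $A_2$ share a level. Thus the set in Lemma A.3 lies in a strip of width $3\epsilon/\rho$ in $r$, and each of its sections at fixed $r$ has length at most $2\rho$. Its area is at most $6\epsilon$.

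The two cases use $O(d^4\cdot d^3\ell\cdot\ell)$ sets in total. By Lemma A.3, each has probability at most $18\epsilon/\gamma^2=O(d^4\ell^2\epsilon/\sigma^2)$. Summing gives $O(d^{11}\ell^4\epsilon/\sigma^2)$. ∎

#### A.1.4 Proof of Proposition 3.1

Index the rows by $0,1,\dots,n$. On rows $1,\dots,n$, let $\bar A$ and $\bar B$ both be the identity matrix. Let every entry of row $0$ be $2/n$ in $\bar A$ and $0$ in $\bar B$. Condition on the noise blocks $G',H'$ in rows $1,\dots,n$. We may assume that $\|G'\|_2,\|H'\|_2\le3\sqrt n$, which holds with probability $1-o(1)$.

Consider a support $(J,J)$ with $J\subseteq[n]$ and $|J|=n/2$. On $J$, its strategy $y$ is proportional to $(\mathrm{Id}+\sigma G'_{JJ})^{-1}\mathbf 1$, so $y_j=(2/n)(1+O(n^{-2}))$. The slacks of the rows in $[n]\setminus J$ equal $2/n+O(\sigma)>0$. The same estimates hold for the other player. So $(J,J)$ is an equilibrium support exactly when the slack $s_0=v-2/n-\sigma\langle G_0,y\rangle$ is positive, where $G_0$ is row $0$ of $G$.

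Averaging the equations indexed by $J$ gives
$$|v-2/n|=\frac{2\sigma}{n}\,\big|\mathbf 1_J^\top G'y\big|\le5\sigma\|y\|_2 .$$
As functions of $G_0$, the variables $Z_J=s_0/(\sigma\|y\|_2)$ are therefore jointly Gaussian, with unit variances and means in $[-5,5]$. The correlation between $Z_J$ and $Z_{J'}$ is nonnegative and equals $2|J\cap J'|/n+o(1)$.

Random sampling yields $N=2^{\Omega(n)}$ sets $J$ whose pairwise intersections have size at most $3n/8$. For large $n$, their correlations are at most $0.8$. Let $Y$ count the chosen sets with $0<Z_J<1/N$. Bounding the one- and two-dimensional Gaussian densities gives
$$\mathbb E[Y]\ge\frac{e^{-18}}{\sqrt{2\pi}},\qquad \mathbb E[Y^2]\le\frac1{\sqrt{2\pi}}+\frac1{1.2\pi}<1 .$$
Hence $\mathbb P[Y>0]\ge\mathbb E[Y]^2/\mathbb E[Y^2]$ is at least an absolute constant. Any set counted by $Y$ gives an equilibrium support with $s_0<1/N$. Since $\xi^0$ is the basis vector of row $0$, its sensitivity exceeds $N$. ∎

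### A.2 Proofs from Section 3.2

*Proof of Lemma 3.6.* We treat $A$; the argument for $B^\top$ is identical. Write $\Xi h=\sum_ih_i\xi^i$ and $U=A'-A$. For all $h\in\mathbb R^m$, all $w\in\mathbb R^n$ and every basic label $k$,
$$|(\Xi h)_k|\le d\Lambda\|h\|_\infty\,p_k,\qquad\text{and so}\qquad|(\Xi Uw)_k|\le\tfrac12\|w\|_1\,p_k.\tag{4}$$
We will repeatedly sum these bounds over $J$, using $\sum_{k\in J}p_k=1$.

A solution $q=(y,s)$ of the homogeneous system for $A'$ satisfies $q=-\Xi Uq_y$. By (4), $\|q_y\|_1\le\frac12\|q_y\|_1$, so $q=0$ and then $v=0$. Hence $D_S(A')>0$.

The solution for $A'$ satisfies $p'=p-\Xi Uy'$. By (4), $\|y'\|_1\le1+\frac12\|y'\|_1$, so $\|y'\|_1\le2$ and therefore $p'\ge0$. It follows that $\|y'\|_1=1$, and (4) now gives $p'\ge p/2$. Thus $S$ is feasible for $A'$.

The response vector $\tilde\xi^i$ for $A'$ satisfies $\tilde\xi^i=\xi^i-\Xi U\tilde\xi^i_y$. So $|\tilde\xi^i_k|\le(\Lambda+\frac12\|\tilde\xi^i_y\|_1)p_k$. Summing over $J$ gives $\|\tilde\xi^i_y\|_1\le2\Lambda$, and hence $|\tilde\xi^i_k|\le2\Lambda p_k\le4\Lambda p'_k$.

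Finally, $p'-p''=-\Xi U(y'-y'')-\Xi(A'-A'')y''$. By (4),
$$\|y'-y''\|_1\le\tfrac12\|y'-y''\|_1+d\Lambda\|A'-A''\|_{\max}.$$
Rearranging and adding the corresponding bound for $x$ completes the proof. ∎

*Proof of Theorem 3.7.* By Lemmas A.1 and 3.6, the rule is almost surely well defined and outputs exact equilibria. Lemma 3.6 also shows that it moves by at most $2$ in total within an epoch. Between epochs it moves by at most $2$, which bounds the $\ell_2$-diameter of $\Delta^m\times\Delta^n$. So it suffices to bound the expected number of epochs.

The starting times of the epochs depend on the noise, so we compare them with a deterministic family of intervals. Halving $[T]$ recursively gives a binary tree of intervals with $T-1$ internal nodes, arranged in at most $\lceil\log_2T\rceil$ generations. Call an interval $Q=[a,b]$ *good* if $2d\,\Lambda(\Gamma^{(a)})\,\mathcal P_Q\le1$, and *bad* otherwise. Singletons are good. Let $N$ be the number of bad nodes. Starting at the root and splitting only bad nodes partitions $[T]$ into at most $N+1$ good intervals.

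Each good interval $Q=[a,b]$ contains at most four epoch starts. Indeed, Lemma 3.6 gives $\Lambda(\Gamma^{(t)})\le4\Lambda(\Gamma^{(a)})$ for all $t\in Q$. So consecutive starts $t<t'$ in $Q$ satisfy $8d\,\Lambda(\Gamma^{(a)})\,\mathcal P_{[t,t']}>1$, which forces $\mathcal P_{[t,t']}>\mathcal P_Q/4$. There are therefore at most $4(N+1)$ epochs.

For an internal node $Q=[a,b]$, put $\epsilon_Q=2d\,\mathcal P_Q+1/T$. This number is deterministic, and $\Gamma^{(a)}$ is a smoothed game. If $Q$ is bad, then $\Lambda(\Gamma^{(a)})\ge1/\epsilon_Q$. Theorem 3.3 gives
$$\mathbb P[Q\text{ is bad}]=O\!\left(\frac{d^{11}}{\sigma^2}\,\epsilon_Q\ln^4\frac{2dT}\sigma\right),$$
and this holds trivially when $\epsilon_Q>1$. The intervals of one generation are disjoint, so $\sum_Q\epsilon_Q\le2d\,\mathcal P^{(T)}\lceil\log_2T\rceil+1$. Summing over $Q$ gives the required bound on $\mathbb E[N]$.

For the last claim, $\mathcal V_{\rm NE}^{(T)}$ is at most the path length of the rule. A Nash equilibrium $(x,y)$ induces the correlated equilibrium $x\otimes y$, and $\|x\otimes y-x'\otimes y'\|_2\le\|x-x'\|_2+\|y-y'\|_2$. Thus $\mathcal V^{(T)}_{\rm CE}\le\sqrt2\,\mathcal V^{(T)}_{\rm NE}$. ∎

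*Proof of Corollary 3.8.* By Theorem 3.3, we can choose $K$ of the stated order so that $\Lambda(\Gamma)\le K$ with probability at least $1-\alpha$. On this event, Lemma 3.6 shows that $\hat\Gamma$ has an equilibrium support and that $\Lambda(\hat\Gamma)\le4K$. Now apply Lemma 3.6 again, centered at $\hat\Gamma$ and with $\Lambda=4K$. ∎

### A.3 Proofs from Section 3.3

*Proof of Proposition 3.9.* The map $(a,b)\mapsto a\mathbf 1^\top+\mathbf 1b^\top$ has norm at most $\sqrt d$ from the Euclidean norm to the Frobenius norm. So we may write
$$\sigma G=G'+a\mathbf 1^\top+\mathbf 1b^\top,$$
where $a$ and $b$ have independent $N(0,\sigma^2/d)$ entries and $G'$ is an independent Gaussian matrix. Condition on $G'$ and put $g=(a,-b)$. The coordinates of $g$ are independent, with densities at most $\kappa=\sqrt{d/(2\pi)}/\sigma$.

Fix $t<T$ and $\tau>0$. For $\theta\in[0,1]$, let
$$C_\theta=G'+(1-\theta)\bar A^{(t)}+\theta\bar A^{(t+1)},\qquad F_\theta(x,y)=(-C_\theta y,\ C_\theta^\top x).$$
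Let $z(\theta,g)$ be the unique point of $\Delta^m\times\Delta^n$ such that
$$\langle F_\theta(z)+\tau z-g,\ z'-z\rangle\ge0\qquad\text{for all }z'\in\Delta^m\times\Delta^n.$$
By strong monotonicity, $z$ is Lipschitz in $(\theta,g)$ and monotone in $g$. For fixed $\theta$, its derivative in $g$ exists almost everywhere. Write it as $Y+K$, with $Y$ symmetric positive semidefinite and $K$ skew-symmetric.

The coordinate $z_j$ is nondecreasing in $g_j$ and lies in $[0,1]$. Hence $\mathbb E[Y_{jj}]\le\kappa$. Positive semidefiniteness then gives $\mathbb E|Y_{jk}|\le\kappa$ for all $j,k$.

For $j\ne k$, fix the remaining coordinates of $g$. The map $(g_j,g_k)\mapsto(z_j,z_k)$ is a Lipschitz monotone map from $\mathbb R^2$ into $[0,1]^2$. Its Jacobian determinant is
$$Y_{jj}Y_{kk}-Y_{jk}^2+K_{jk}^2\ \ge\ K_{jk}^2 .$$
A continuous monotone map on $\mathbb R^2$ has convex fibers, so it is injective on the set where its derivative is invertible. By the area formula, the determinant integrates to at most $1$. Thus $\mathbb E[K_{jk}^2]\le\kappa^2$, and so $\mathbb E|Y_{jk}+K_{jk}|\le2\kappa$ for all $j,k$.

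To pass from $g$ to $\theta$, we use the identity
$$z(\theta',g)=z\big(\theta,\ g-(F_{\theta'}-F_\theta)(z(\theta',g))\big)$$
and the bound $\|(F_{\theta'}-F_\theta)(z)\|_\infty\le|\theta'-\theta|\,\delta_t$. They imply that $\|\partial_\theta z\|_1\le\delta_t\sum_{j,k}|Y_{jk}+K_{jk}|$ almost everywhere. Integrating over $\theta$ gives
$$\mathbb E\|z(1,g)-z(0,g)\|_1\le2\kappa d^2\delta_t\le d^{5/2}\delta_t/\sigma .$$

Sum over $t$, and let $\tau\to0$ along a sequence. Every limit point of the regularized solutions is a sequence of exact equilibria. So $\mathcal V_{\rm NE}^{(T)}$ is at most the limit inferior of their path lengths, and Fatou's lemma completes the proof. ∎
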